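\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Pathwise Cost of Minimizer Incoherence\\ for SGD with Random Reshuffle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the sample losses share a minimizer, every trajectory of SGD with random reshuffle converges. We ask how high the loss keeps climbing along a trajectory when they instead have minimizer incoherence $\epsilon>0$. For $n$ convex $L$-smooth losses whose average has condition number $\kappa$, the answer is a fractional power of $\kappa$. With step size $\eta\le 1/L$ and $h=n\eta L$, the worst almost sure limit superior of the excess loss scales as $\epsilon\kappa^{1-\rho}$, where $1-\rho=\Theta(h^2)$ for $h\le1$ and $\rho=\Theta(1/h)$ for $h\ge1$. The corresponding power of $\kappa$ is $0$ for every fixed data order and $1$ for sampling with replacement. Under full minimizer coherence, the same law gives the rate $B^{-\rho}$ that holds on all trajectories after $B$ epochs. At $\eta=1/L$ this rate is $B^{-\Theta(1/n)}$. Our upper bound extends last-iterate guarantees for arbitrary permutations from $\eta\lesssim 1/(nL\sqrt{\log B})$ to all $\eta\le1/L$, and our lower bound shows that their $\sqrt{\log B}$ factor is necessary.
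\end{abstract}

\section{Introduction}
Consider the minimization of an average of $n$ sample losses,
\begin{align}
\min_{\theta\in\RR^d} f(\theta):=\frac1n\sum_{i=1}^n\ell_i(\theta). \tag{P}
\end{align}
In practice (P) is often solved by stochastic gradient descent (SGD) with a constant step size and a new random permutation of the data in each epoch.

Ma and Zhou \cite{MZ} analyzed this method through the \emph{minimizer incoherence} $\epsilon$, which measures how far a minimizer of $f$ is from minimizing each $\ell_i$. For $\epsilon=0$ they proved that every trajectory converges, even without curvature. For $\epsilon>0$ they bounded the limiting squared distance to the solution set, in expectation. Their error term for random reshuffle is exactly the average of their error terms for the $n!$ fixed orders. If all samples have the same curvature $\mu$, it equals $2\epsilon/\mu$ for reshuffling, for fixed orders and for sampling with replacement alike.

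These results suggest that a reshuffled run should be no worse than the worst fixed order. They also leave the behavior of the loss along a single run undetermined. We address three questions.
\begin{itemize}
\item If $\epsilon>0$, which loss level does a run return to infinitely often? Is it controlled by $\epsilon$ regardless of the conditioning of $f$?
\item Does this level distinguish the three sampling schemes?
\item If $\epsilon=0$ and there is no curvature, is there a rate that all trajectories obey?
\end{itemize}

\subsection{Our Contributions}
For convex $L$-smooth losses and step size $\eta\le1/L$, the answers depend on $h=n\eta L$ through the function
\begin{align}\label{eq:varrho}
\varrho(x):=\frac{2}{1+\sqrt{1+x^2}} .
\end{align}
We prove upper bounds with an explicit exponent $\rho\ge\varrho(2h/\pi)$, and lower bounds with the exponent $\varrho(c_0h)$ for an absolute constant $c_0>0$. Thus the exponent is determined up to a constant factor in $h$, for all $n\ge3$ and all $\eta\le 1/L$.
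\begin{itemize}
\item Under full minimizer coherence, every trajectory has excess loss $O(B^{-\rho})$ after $B$ epochs, independently of the dimension. No fixed step size gives the rate $1/B$. At $\eta=1/L$ the optimal exponent is $\Theta(1/n)$. With a step size tuned to the horizon, the optimal rate is $\Theta(\sqrt{\log B}/B)$.
\item Under minimizer incoherence, the excess loss is eventually $O(\epsilon\kappa^{1-\rho})$ on every trajectory, where $\kappa$ is the condition number of $f$. There are strongly convex problems on which random reshuffle almost surely returns to the level $\Omega(\epsilon\kappa^{1-\varrho(c_0h)})$ infinitely often. Every fixed order eventually stays at $O(\epsilon)$. So, for fixed $n$ and $\eta$, reshuffling can be worse than all $n!$ fixed orders by an unbounded factor. It remains better than the worst case $\Theta(\epsilon\kappa)$ of sampling with replacement.
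\end{itemize}

\subsection{Related Works}
\textbf{Guarantees for arbitrary permutations:} The closest results are the last-iterate bounds of Liu and Zhou \cite{LZ} and of Cai and Diakonikolas \cite{CD}. They require $\eta\lesssim1/(nL\sqrt{\log B})$, so they do not cover a fixed step size as $B\to\infty$. For $\epsilon=0$, \cite{LZ} gives the rate $1/B$ up to a logarithmic factor for every sequence of permutations. At a fixed step size, the pathwise bounds known to us control the distance to the solution \cite{MZ,MKR}, and yield loss bounds that are at least linear in $\kappa$.

\textbf{Guarantees in expectation:} Liu \cite{Liu} analyzed averaged iterates of random reshuffle at step sizes of order $1/L$. Last-iterate bounds with large steps followed in \cite{CZ,LGH}. These results average over the permutations and do not bound the limit superior along a run. For sampling with replacement, Attia et al.\ \cite{ASSK} obtained a last-iterate upper bound whose exponent depends on the step size. It was later improved to a near-optimal rate under interpolation \cite{SK}. In our setting the dependence of the exponent on the step size cannot be removed.

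\textbf{Fixed orders:} Cyclic projections onto subspaces and the cyclic Kaczmarz method have squared residual $O(1/B)$ \cite{RZ,YD}. Theorem~\ref{thm:lowrate} shows that quadratic losses can be far slower when the order varies.

\textbf{Techniques:} Our upper bound uses the moving comparison point of Zamani and Glineur \cite{ZG}, as do \cite{LZ,CD}. It represents an epoch by a matrix acting on the sampled gradients, in the spirit of \cite{CLD}. The additional step is to average the per-sample residual vectors along with the comparison point. One of our lower bounds uses a triangular maximum of affine functions, like that of Harvey et al.\ \cite{HLPR}. The other passes the error to geometrically faster modes, as in the cascade of Tao \cite{Tao}. Samples arranged around a circle \cite{EMWSS} and cancellation by reversing the order \cite{RLP} have also been used before.

\section{Minimizer Incoherence and Pathwise Error}
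Throughout, $n\ge3$. The letters $c,C$ denote positive absolute constants, and $c_{n,h}$ denotes a positive constant depending only on $n$ and $h$. Their values may change between occurrences.

\begin{assum}\label{as:1}
Each $\ell_i$ is convex, has an $L$-Lipschitz gradient and attains its minimum $\ell_i^*$. The total loss attains its minimum $f^*$ on a nonempty set $\Theta^*$.
\end{assum}

The next assumption is used only in Section~\ref{sec:incoh}.

\begin{assum}\label{as:2}
For some $\kappa\ge1$ and all $\theta$, we have $f(\theta)-f^*\ge\frac{L}{2\kappa}\dist^2_{\Theta^*}(\theta)$.
\end{assum}

Unlike \cite{MZ}, we require convexity. In exchange, the individual losses need no curvature, so over-parameterized least squares is covered.

\begin{definition}[Minimizer incoherence \cite{MZ}]
Set $\epsilon:=\max_i\sup_{\theta\in\Theta^*}(\ell_i(\theta)-\ell_i^*)$. The case $\epsilon=0$ is called full minimizer coherence.
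\end{definition}

\begin{definition}[Pathwise error]
The pathwise error of a sequence $\{\theta_k\}_k$ is $\calE:=\limsup_{k\to\infty}f(\theta_k)-f^*$.
\end{definition}

\section{SGD with Random Reshuffle}
Fix a step size $0<\eta\le1/L$. The iteration is
\[
\text{(SGD):}\quad\theta_{k+1}=\theta_k-\eta\nabla\ell_{i_k}(\theta_k),\qquad k=0,1,\dots
\]
We call a trajectory \emph{shuffled} if the indices $i_{n(B-1)},\dots,i_{nB-1}$ of each epoch $B\ge1$ form a permutation. \emph{Random reshuffle} draws these permutations independently and uniformly. \emph{Incremental sampling} repeats one permutation. \emph{Random sampling} draws the indices themselves independently and uniformly. We write $D:=\dist_{\Theta^*}(\theta_0)$ and
\[
h:=n\eta L,\qquad \delta:=\frac{\eta L}{2-\eta L}\cot\frac{\pi}{2n},\qquad\rho:=\varrho(\delta).
\]
Since $n/2\le\cot\frac{\pi}{2n}\le2n/\pi$, we have $h/4\le\delta\le2h/\pi$. The following estimate is the basis of our upper bounds.

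\begin{thm}[Every trajectory]\label{thm:main}
Let Assumption~\ref{as:1} hold. For every shuffled trajectory, every $B\ge1$ and every $k$ with $n(B-1)\le k\le nB$,
\[
f(\theta_k)-f^*\le8(1+h)^2\Big(\frac{LD^2}{hB^{\rho}}+\frac{24\,\epsilon}{\rho}B^{1-\rho}\Big).
\]
\end{thm}

The exponent has a geometric meaning. In one epoch, the sampled gradients and the corresponding residuals are related by a multiple of $I+J$, where $J$ is skew-symmetric with norm $\delta$. The identity part dissipates the error. The part $J$ rotates it in a direction chosen by the permutation. By changing the permutation, one can keep rotating error from flat directions into steeper ones, where it costs more loss.

\section{Analysis under Full Minimizer Coherence}
\subsection{Convergence Rate Analysis}
For $\epsilon=0$, Theorem~\ref{thm:main} gives the rate $B^{-\rho}$ on all trajectories. At the step size $\eta=1/L$ used in \cite{MZ},
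\[
\rho=\frac{2\sin(\pi/2n)}{1+\sin(\pi/2n)}\sim\frac{\pi}{n}.
\]
This includes projections onto $n$ intersecting closed convex sets, swept in arbitrarily varying order: take $\ell_i$ to be half the squared distance to the $i$-th set.

\subsection{Lower Bounds}
\begin{thm}[Slow trajectories]\label{thm:lowrate}
There are absolute constants $c_0,h_0>0$ with the following property. For all $n\ge3$, $\eta\le1/L$ and $B\ge1$, each bound below holds for some losses satisfying Assumption~\ref{as:1} with $\epsilon=0$ and some shuffled trajectory with $D>0$.
\begin{enumerate}
\item $f(\theta_{nB})-f^*\ge cLD^2\min\big\{1,\,B^{c\min\{h,1\}^2}/(hB)\big\}$.
\item If $h\ge h_0$, then $f(\theta_{nB})-f^*\ge c_{n,h}LD^2B^{-C/h}$, with quadratic losses.
\item $f(\theta_{nB})-f^*\ge c_{n,h}LD^2B^{-\varrho(c_0h)}$.
\end{enumerate}
\end{thm}

Every finite sequence of permutations has positive probability under random reshuffle. Theorem~\ref{thm:lowrate} therefore limits any bound at epoch $B$ that holds with probability one. At $\eta=1/L$, guaranteeing a small accuracy $\varepsilon$ with certainty takes $(1/\varepsilon)^{\Theta(n)}$ epochs. The two theorems also identify the best constant step size for a known horizon.

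\begin{coro}[Tuned step size]\label{cor:tuned}
Let $B\ge n^C$. Consider the supremum of $(f(\theta_{nB})-f^*)/(LD^2)$ over all problems satisfying Assumption~\ref{as:1} with $\epsilon=0$ and all shuffled trajectories with $D>0$. Its infimum over $\eta\le1/L$ is $\Theta(\sqrt{\log B}/B)$. This order is attained at $\eta=1/(nL\sqrt{\log B})$.
\end{coro}

\section{Analysis under Minimizer Incoherence}\label{sec:incoh}
\subsection{Convergence Error Analysis}
\begin{thm}[Upper bound]\label{thm:uperr}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. Every shuffled trajectory satisfies
\[
\calE\le C(1+h)^3\,\epsilon\,\kappa^{1-\rho}
\qquad\text{and}\qquad
\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\big(f(\theta_k)-f^*\big)\le4(1+h)^2\epsilon .
\]
\end{thm}

The time average of the loss is thus controlled by $\epsilon$ without any dependence on $\kappa$. The next result shows that its peaks are not, even when the permutations are uniformly random.

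\begin{thm}[Random reshuffle]\label{thm:lowerr}
Let $n\ge3$ and $\eta\le1/L$, and let $\kappa$ be sufficiently large in terms of $n$ and $h$. There are $L$-smooth, $(L/\kappa)$-strongly convex losses in dimension $O(\log\kappa)$, with $\epsilon>0$, such that from every initial point random reshuffle satisfies
\[
\calE\ge c_{n,h}\,\epsilon\,\kappa^{1-\varrho(c_0h)}\qquad\text{almost surely.}
\]
For $h\ge h_0$ the losses can be taken quadratic.
\end{thm}

These problems satisfy the assumptions of \cite{MZ}. The peaks are rare, since our proof waits for a prescribed string of permutations. There is therefore no conflict with the advantages of reshuffling in expectation.

\subsection{Comparison to Other Sampling Schemes}
\begin{proposition}[Incremental sampling]\label{prop:inc}
Under Assumptions~\ref{as:1} and~\ref{as:2}, every fixed order satisfies $\calE\le4(1+h)^2\epsilon$.
\end{proposition}

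\begin{proposition}[Random sampling]\label{prop:iid}
If all losses are $L$-smooth and $(L/\kappa)$-strongly convex, then $\calE\le\kappa\epsilon$ for every index sequence. For every $\kappa\ge1$ there are such losses, with $\epsilon>0$, on which random sampling has $\calE\ge\kappa\epsilon/3$ almost surely.
\end{proposition}

For strongly convex sample losses with $n$ and $h$ fixed, the worst value of $\calE/\epsilon$ therefore grows with the following powers of $\kappa$.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $h\le1$ & $h\ge1$ & $\eta=1/L$\\
\midrule
Incremental sampling & $0$ & $0$ & $0$\\
Random reshuffle & $\Theta(h^2)$ & $1-\Theta(1/h)$ & $1-\Theta(1/n)$\\
Random sampling & $1$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
The middle row always lies strictly between $0$ and $1$. Random sampling can dwell on one sample, which reshuffling forbids. Reshuffling can switch between orders, which incremental sampling forbids.

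\section{Conclusion}
Along a single run of random reshuffle, minimizer incoherence is amplified by a fractional power of the condition number. The same law governs the rate that all trajectories obey under full coherence. We determined the exponent up to a constant factor inside the function \eqref{eq:varrho}. Its exact value remains open, as do the optimal prefactors and the extension of our upper bounds to nonconvex losses.

\appendix
\bigskip\noindent
\textbf{Conventions for the proofs.} We rescale the losses and the step size so that $L=1$, $\eta\le1$ and $h=n\eta$. We put $b:=1-\eta/2\ge1/2$. In the upper bounds we subtract constants so that $\ell_i^*=0$; then $0\le f^*\le\epsilon$. Every SGD step is a nonexpansive map. Hence, if a sequence follows the SGD recursion up to errors, its distance from the true trajectory is at most the sum of their norms. Other notation is local to each proof or construction.

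\section{Proof of Theorem~\ref{thm:main}}
\subsection{One epoch}
Given points $y_1,\dots,y_n$ and a center $z$, define
\[
g_i=\nabla\ell_i(y_i),\qquad p_i=y_i-g_i,\qquad r_i=z-p_i,\qquad
\Phi=\sum_i\Big(\ell_i(y_i)-\tfrac12\|g_i\|^2\Big).
\]
By smoothness, $\Phi\ge\sum_i\ell_i(p_i)\ge0$. We regard $g$ and $r$ as vectors in $(\RR^d)^n$ and call $(z,\Phi,r)$ a \emph{record}. For an epoch that goes from $x$ to $x^+$, its record uses the center $z=(x+x^+)/2$ and the points $y_i$ at which the gradients were evaluated.

\begin{lemma}\label{lem:epoch}
Let $(z,\Phi,r)$ be the record of an epoch, with gradients $g$. Then $r=b(I+J)g$ for a skew-symmetric $J$ of norm $\delta$. Moreover, for every convex combination $(\bar z,\bar\Phi,\bar r)$ of records and every iterate $\theta$ of the epoch, including its endpoints,
\begin{align}
\Phi+b\|g\|^2&\le\frac{\|x-\bar z\|^2-\|x^+-\bar z\|^2}{2\eta}+\bar\Phi+\inner{g}{\bar r},\label{eq:e1}\\
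\frac{nf(\theta)}{2(1+h)^2}&\le\frac{\|x-\bar z\|^2-\|x^+-\bar z\|^2}{2\eta}+\bar\Phi+\frac{\|\bar r\|^2}{2b}.\label{eq:e2}
\end{align}
\end{lemma}

\begin{proof}
Number the samples in their order of use. Then $y_i=x-\eta\sum_{j<i}g_j$ and $z=x-\frac\eta2\sum_jg_j$, so
\[
r_i=bg_i+\frac\eta2\sum_j\operatorname{sign}(i-j)\,g_j .
\]
The skew-symmetric matrix $(\operatorname{sign}(i-j))$ has the eigenvectors $(\omega^j)_j$ with $\omega^n=-1$, and the eigenvalues $(\omega+1)/(\omega-1)$. Its norm is therefore $\cot\frac\pi{2n}$. This proves the first claim and gives $\inner gr=b\|g\|^2$.

A convex $1$-smooth function satisfies \cite[Theorem 2.1.5]{Nes}
\[
\ell(y')\ge\ell(y)+\inner{\nabla\ell(y)}{y'-y}+\tfrac12\|\nabla\ell(y')-\nabla\ell(y)\|^2 .
\]
For any record $(z',\Phi',r')$, expanding the square and summing over the samples gives
\[
\Phi-\Phi'\le\sum_i\inner{g_i}{p_i-p_i'}=\frac1\eta\inner{x-x^+}{z-z'}-b\|g\|^2+\inner g{r'} .
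\]
Both sides are affine in $(z',\Phi',r')$, so the inequality extends to convex combinations. This is \eqref{eq:e1}.

Smoothness gives $nf(\theta)\le\Phi+\frac12\sum_i\|\theta-p_i\|^2$. Since $\|\theta-y_i\|\le\eta\sqrt n\|g\|$, the sum is at most $(1+h)^2\|g\|^2$. Hence $nf(\theta)\le2(1+h)^2(\Phi+\frac b2\|g\|^2)$. Now \eqref{eq:e2} follows from \eqref{eq:e1} and $\inner g{\bar r}\le\frac b2\|g\|^2+\frac1{2b}\|\bar r\|^2$.
\end{proof}

The record of a minimizer $\theta^*$ uses $z=y_1=\dots=y_n=\theta^*$. It has $r=g$, so it satisfies
\begin{align}\label{eq:star}
\Phi+\frac{\|r\|^2}{2b}\le2nf^*\le2n\epsilon .
\end{align}

\subsection{A potential function}
Write $x_t=\theta_{nt}$, and let $U_t=(z_t,\Phi_t,r_t)$ be the record of epoch $t$. Put
\[
\chi=\frac1{\sqrt{1+\delta^2}},\quad\gamma=\frac\chi{1+\chi}=\frac\rho2,\quad
\tau_t=B+3-t,\quad\lambda_t=\frac\gamma{\tau_t},\quad A_t=\frac2{(1+\lambda_t)(2+\lambda_t)} .
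\]
Let $\bar U_0$ be the record of the minimizer nearest to $\theta_0$, and let
\[
\bar U_t=(\bar z_t,\bar\Phi_t,\bar r_t):=\frac{\bar U_{t-1}+\lambda_tU_t}{1+\lambda_t},
\qquad\text{so that}\qquad \bar U_t-\bar U_{t-1}=\lambda_t(U_t-\bar U_t).
\]
For $0\le t\le B-1$ define
\[
E_t=\frac{\|x_t-\bar z_t\|^2}{2\eta},\qquad Q_t=\bar\Phi_t+\frac\chi{2b}\|\bar r_t\|^2,\qquad V_t=A_{t+1}E_t+\frac{Q_t}{\lambda_{t+1}} .
\]
Fix $1\le t\le B-1$. Write $\tau=\tau_t\ge4$ and $\lambda=\lambda_t$, and let $g$ be the gradients of epoch $t$. We apply \eqref{eq:e1} with $\bar U_t$.

\emph{The distance term.} Let $u=z_t-\bar z_t$ and $v=(x_{t-1}-x_t)/2$. Then $x_t-\bar z_t=u-v$ and $x_{t-1}-\bar z_{t-1}=(1+\lambda)u+v$. Expanding the squares gives
\[
\frac{\|x_{t-1}-\bar z_t\|^2-\|x_t-\bar z_t\|^2}{2\eta}=\frac{2\inner uv}{\eta}
=A_t\big(E_{t-1}-(1+\lambda)^2E_t\big)+\frac{\lambda\|v\|^2}{\eta(1+\lambda)} .
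\]
We have $\|v\|^2\le\eta^2n\|g\|^2/4$ and $\gamma\le1/\delta\le4b/h$. So the last term is at most $b\|g\|^2/\tau$. With $b'=b(1-1/\tau)$, \eqref{eq:e1} yields
\begin{align}\label{eq:p1}
\Phi_t-\bar\Phi_t+b'\|g\|^2-\inner g{\bar r_t}\le A_t\big(E_{t-1}-(1+\lambda)^2E_t\big).
\end{align}

\emph{The residual term.} Since $Jg\perp g$ and $(1+\chi)^2+\chi^2\delta^2=2(1+\chi)$,
\[
\inner g{\bar r_t}+\frac\chi b\inner{r_t}{\bar r_t}=\inner{(1+\chi)g+\chi Jg}{\bar r_t}
\le\sqrt{2(1+\chi)}\,\|g\|\|\bar r_t\|\le b'\|g\|^2+\frac{1+\chi}{2b'}\|\bar r_t\|^2 .
\]
Rearranging, and using $\bar\Phi_t\ge0$ and $\gamma\le1/2$, we obtain
\begin{align}\label{eq:p2}
b'\|g\|^2-\inner g{\bar r_t}\ge\frac\chi b\inner{r_t-\bar r_t}{\bar r_t}-\Big(\frac{\tau}{\gamma(\tau-1)}-2\Big)Q_t .
\end{align}

\emph{The recursion.} The definition of $\bar U_t$ gives $\lambda(\Phi_t-\bar\Phi_t)=\bar\Phi_t-\bar\Phi_{t-1}$ and $2\lambda\inner{r_t-\bar r_t}{\bar r_t}\ge\|\bar r_t\|^2-\|\bar r_{t-1}\|^2$. Together with \eqref{eq:p1} and \eqref{eq:p2}, this shows
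\[
(1+\lambda)^2A_tE_t+\Big(1+\frac\rho{\tau-1}-\frac1{(\tau-1)^2}\Big)\frac{Q_t}{\lambda_{t+1}}\le V_{t-1}.
\]
Also $A_t\ge A_{t+1}$ and $(1+\lambda)^2\ge1+\rho/\tau\ge(1+1/\tau)^\rho$. Therefore
\[
V_{t-1}\ge\Big(1+\frac1\tau\Big)^\rho\Big(1-\frac1{(\tau-1)^2}\Big)V_t .
\]
Multiply over $\tau=4,\dots,B+2$ and use $\prod_{k\ge3}(1-k^{-2})=2/3$. This gives $V_{B-1}\le6B^{-\rho}V_0$. By \eqref{eq:star}, $V_0\le D^2/(2\eta)+12Bn\epsilon/\rho$.

Finally apply \eqref{eq:e2} to epoch $B$ with $\bar U_{B-1}$. Since $A_B\ge3/4$ and $\lambda_B\le\chi$,
\[
\frac{nf(\theta_k)}{2(1+h)^2}\le E_{B-1}+\frac{Q_{B-1}}\chi\le\frac43V_{B-1}\le8B^{-\rho}\Big(\frac{D^2}{2\eta}+\frac{12Bn\epsilon}{\rho}\Big).
\]
As $f^*\ge0$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:lowrate}}
The distance to a common minimizer of the losses never increases. So it suffices to build a run of \emph{at least} $B$ epochs and keep its last $B$ epochs. We identify $\CC$ with $\RR^2$, with inner product $\inner w{w'}=\re(\bar ww')$.

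\subsection{Item 1: alternating two orders}\label{app:ladder}
We may assume $h\le1$. For $h>1$, take the example for $h=1$ and divide its losses by $h$, which reproduces the same trajectory. Thus $b\ge5/6$. Define $\phi\in(0,\pi/2)$ and the other parameters by
\[
\zeta=e^{2\pi\ii/n},\quad\tan\phi=\frac\eta{2b}\cot\frac\pi n,\quad s=\frac{\sec\phi-1}8,\quad q=1+s,\quad\beta=\frac{\log q}{\log64}.
\]
As $n\ge3$, we have $h/11\le\tan\phi\le h/5$. So $s\le1/100$, and both $s$ and $\beta$ are $\Theta(h^2)$. Fix $m\ge2$ and $T=C_0/s^2$, where $C_0\ge2$ is an absolute constant chosen below. For $0\le j\le m$ put $T_j=64^{m-j}T$ and $E_j=4sq^j$. We treat two parameter choices together; the second is needed for Theorem~\ref{thm:lowerr}:
\[
\text{(a)}\quad\mu=0,\ \ \nu=T_0^{-1/2};\qquad\qquad\text{(b)}\quad\mu=1/(16T_0),\ \ \nu=0 .
\]

\emph{Step 1: affine pieces.} Let $\sigma_j=(-1)^j$ and
\[
g_j=b^{-1/2}q^{j/2}e^{\ii\sigma_j\phi/2},\qquad w_j=\frac{\eta g_j}{1-\zeta^{\sigma_j}},\qquad p_j=w_j-g_j .
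\]
Then $|w_j|\le|g_j|$. From $1/(1-\zeta)=\frac12+\frac\ii2\cot\frac\pi n$ we get $p_j=-b\sec\phi\,e^{-\ii\sigma_j\phi}g_j$. Hence
\begin{align}\label{eq:gp}
\inner{g_k}{p_j}=-q^{(j+k)/2}\big(1+8s\cdot\mathbf 1_{\{k-j\text{ odd}\}}\big).
\end{align}
The variables are $Z=(w,x,u)\in\CC\times\RR^m\times\RR$. Write $\xi_l=x_l/\sqrt{E_lT_l}$ for $l\ge1$, and let $\xi_0$ be the constant $1$. For $0\le k\le m$ define
\[
Y_k(x)=\sum_{l=0}^{k-1}E_l\big(3\xi_l-\tfrac94\big)-E_k\xi_k,\qquad
P_k(Z)=\inner{g_k}w+\tfrac12q^k+Y_k(x)+3-\nu u .
\]
Thus $\nabla P_k=(g_k,0,0)+v_k$, where $v_k=(0,\nabla Y_k,-\nu)$ and
\begin{align}\label{eq:v}
\|v_k\|^2\le\big(1+\tfrac9{63}\big)E_k/T_k+\nu^2\le2q^k/T .
\end{align}

\emph{Step 2: a path on which the pieces are maximal in turn.} Let $Z_j=(p_j,0,0)-\sum_{l=1}^{j-1}T_lv_l$. \emph{Stage $0$} is the point $Z_0$. For $1\le j\le m$, \emph{stage $j$} is the segment $\{Z_j-tv_j:0\le t\le T_j\}$.

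Moving by $-tv_j$ raises $\xi_j$ by $t/T_j$ and lowers $\xi_l$ by $3t/T_l$ for $1\le l<j$. Since $\sum_{k>l}T_k\le T_l/63$, on stage $j$ we have
\[
\xi_l\in[\tfrac{20}{21},1]\ \ (l<j),\qquad\xi_j\in[0,1],\qquad\xi_l=0\ \ (l>j),\qquad0\le\nu u\le\tfrac1{63}.
\]
The difference $Y_{l+1}-Y_l=E_l(4\xi_l-\frac94-q\xi_{l+1})$ is therefore at least $E_l/2$ for $l<j$, at most $\frac74E_j$ for $l=j$, and equal to $-\frac94E_l$ for $l>j$. Summing, with $E_l=4(q^{l+1}-q^l)$, gives
\begin{align}\label{eq:Y}
Y_j-Y_k\ge|q^k-q^j|\ \ (k\ne j+1),\qquad Y_j-Y_{j+1}\ge-7sq^j,\qquad Y_j\ge2q^j-2-4s .
\end{align}
The last bound uses $Y_0=-4s$. By \eqref{eq:gp}, on stage $j$,
\[
P_j-P_k=Y_j-Y_k-\tfrac12\big(q^{k/2}-q^{j/2}\big)^2+8sq^{(j+k)/2}\,\mathbf 1_{\{k-j\text{ odd}\}} .
\]
Since $(q^{k/2}-q^{j/2})^2\le|q^k-q^j|$, we conclude from \eqref{eq:Y} that
\begin{align}\label{eq:gap}
P_j\ge P_k+s/2\quad(k\ne j)\qquad\text{and}\qquad P_j\ge1\qquad\text{on stage }j .
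\end{align}
Taking $j=0$ in \eqref{eq:Y} also shows that $P_k(0)\le4$ for all $k$.

\emph{Step 3: the losses.} Define
\[
\varphi(Z)=\max\Big\{\tfrac\mu2\|Z\|^2,\ \max_k\big[P_k(Z)+\tfrac\mu2\|Z-Z_k\|^2\big]\Big\},\qquad
\ell(X)=\min_Z\big\{\varphi(Z)+\tfrac12\|X-Z\|^2\big\}.
\]
The Moreau envelope $\ell$ is nonnegative, convex, $1$-smooth and $\frac\mu{1+\mu}$-strongly convex. It satisfies $\nabla\ell(Z+G)=G$ whenever $G\in\partial\varphi(Z)$. The sample losses are
\[
\ell_i(w,x,u)=\ell(\zeta^{-i}w,x,u),\qquad i\in\ZZ_n .
\]
In case (b), every point of every stage has $\|Z\|^2\le2q^m+\sum_{l\ge1}E_lT_l\le2sT_0$. So all quadratic terms in $\varphi$ are at most $s/4$ on the stages. By \eqref{eq:gap}, in both cases piece $j$ is the unique maximal piece on stage $j$, and
\[
\nabla\varphi(Z_j-tv_j)=(g_j,0,0)+(1-\mu t)v_j .
\]

\emph{Step 4: the trajectory.} The vector just displayed is the gradient of $\ell$ at
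\[
X_j(t):=Z_j+(g_j,0,0)+(1-t-\mu t)v_j ,
\]
whose first coordinate is $w_j$. Let $X_j^i(t)$ be the same point with first coordinate $\zeta^iw_j$. Since $w_j-\eta g_j=\zeta^{\sigma_j}w_j$, a step with sample $i$ maps
\[
X_j^i(t)\ \longmapsto\ X_j^{i+\sigma_j}\Big(t+\eta\frac{1-\mu t}{1+\mu}\Big)\qquad(j\ge1,\ 0\le t\le T_j).
\]
For $t\le T_j-h$, an epoch in the order $0,\sigma_j,\dots,(n-1)\sigma_j$ thus maps $X_j(t)$ to $X_j(t')$ with $h/4\le t'-t\le h$. Start from $X_j(0)$ and repeat this order until $t>T_j-h$. The point reached is within
\[
|w_j|+|w_{j+1}|+2\|v_j\|+\|v_{j+1}\|\le Cq^{j/2}
\]
of $X_{j+1}(0)$.

Now start SGD at $X^\circ=(w_0,0,0)$, which is within $C$ of $X_1(0)$. Use the epochs just described for $j=1,\dots,m-1$. By nonexpansiveness, the final point $\hat X=(\hat w,\hat x,\hat u)$ is within $C\sum_{j\le m}q^{j/2}\le Cq^{m/2}/s$ of $X_m(0)$. Hence it is also within $Cq^{m/2}/s$ of $Z_m$. These constants do not depend on $C_0$.

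\emph{Step 5: the final loss.} From $\varphi\ge P_m$ we get $\ell\ge P_m-\frac12\|\nabla P_m\|^2$. Averaging over $i$ removes the term in $w$, so
\[
f(\hat X)\ge P_m(0,\hat x,\hat u)-\tfrac12|g_m|^2-\tfrac12\|v_m\|^2 .
\]
By \eqref{eq:Y}, $P_m(0,x,u)\ge\frac52q^m$ at the coordinates $(x,u)$ of $Z_m$. Also $\frac12|g_m|^2\le\frac35q^m$. Using \eqref{eq:v} and Step 4, and choosing $C_0$ large, we obtain
\begin{align}\label{eq:final}
f(\hat X)\ge\big(\tfrac52-\tfrac35-C/\sqrt{C_0}\big)q^m\ge q^m=(T_0/T)^\beta .
\end{align}

\emph{Step 6: conclusion in case (a).} All losses vanish at $(0,0,4/\nu)$, because $P_k(0)\le4$. So $\epsilon=f^*=0$ and $D^2\le17T_0$. Stage 1 alone has at least $T_0/(128h)$ epochs. Moreover $(T/h)^\beta\le C$, because $T/h\le Ch^{-5}$ and $\beta\le Ch^2$.

If $hB\ge T$, choose the least $m\ge2$ with $T_0\ge128hB$. Then $T_0\le ChB$, and \eqref{eq:final} gives $f(\hat X)\ge cD^2B^\beta/(hB)$.

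If $hB<T$, then $B^\beta\le C$. In this case take $\ell_i(\theta)=\lambda\theta^2/2$ for all $i$, with $\lambda=\frac12\min\{1,1/(hB)\}$. Then $|\theta_{nB}|\ge(1-hB\lambda)D\ge D/2$, so $f(\theta_{nB})\ge\lambda D^2/8$. This proves item 1. \qed

\subsection{Item 2: a quadratic cascade}\label{app:cascade}
In this construction the constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $n$ and $h$, but on nothing else. Put $N=\lfloor n/2\rfloor$, $\zeta=e^{2\pi\ii/N}$ and $a=\eta/4$, so that $aN\ge h/12$. Fix $m\ge2$. Let $s_j=2^{j-m}s$, where $s\in(0,1]$ is chosen below.

The variables are $w=(w_0,\dots,w_m)\in\CC^{m+1}$ and $x\in\RR^m$. With the convention $x_0=x_{m+1}=0$, define for $0\le j\le m$
\[
z_j(x)=s_jx_j+\ii s_{j+1}x_{j+1},\qquad
\psi_{p,k}(w,x)=\frac12\sum_{j\equiv p\ (\mathrm{mod}\ 2)}|w_j-\zeta^kz_j(x)|^2\quad(p\in\{0,1\},\ k\in\ZZ_N).
\]
If $n$ is odd, add one function $\psi=0$. The summands of $\psi_{p,k}$ involve disjoint variables, so each $\psi$ is $2$-smooth. The losses are $\psi/4$, and SGD acts as a step of size $a$ on $\psi$. All losses vanish at the origin. Since $\sum_k\zeta^k=0$,
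\begin{align}\label{eq:total}
\sum_{p,k}\psi_{p,k}=\frac N2\sum_{j=0}^m\big(|w_j|^2+|z_j(x)|^2\big).
\end{align}

\emph{Step 1: rounds.} The samples $(p,k)$ with a given $p$ form \emph{group $p$}. A \emph{round of type $p$} consists of two epochs. Each visits group 0, then group 1, then the extra sample if there is one. Group $p$ is \emph{on}: both epochs visit it in the order $k=0,1,\dots,N-1$. The other group is \emph{off}: the first epoch visits it in that order, and the second in the order $0,-1,\dots,-(N-1)$.

For either group, list the phases $\zeta^k$ in order of use as $u_0,\dots,u_{2N-1}$, and extend the list periodically. Then $|u_{t+1}-u_t|\le2\pi/N$. Let $W_t$ be the unique $2N$-periodic solution of
\[
W_{t+1}=W_t+G_t,\qquad G_t=a(u_t-W_t),\qquad\text{and set}\qquad M=\sum_{t=0}^{2N-1}\bar u_tG_t .
\]
From $G_{t+1}=(1-a)G_t+a(u_{t+1}-u_t)$ we get $|G_t|\le2\pi/N$. Substituting $u_t=W_t+G_t/a$ and telescoping $|W_t|^2$ gives
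\[
0\le\re M=\Big(\frac1a-\frac12\Big)\sum_t|G_t|^2\le\frac{8\pi^2}{aN}.
\]
For the off group, $u_{t+N}=\bar u_t$. Hence $G_{t+N}=\bar G_t$, and $M_{\rm off}$ is real. For the on group, $W_t=\zeta^tW_0$, which gives
\[
M_{\rm on}=\frac{2N}{\frac1a-\frac12-\frac\ii2\cot\frac\pi N}\ \longrightarrow\ 4\pi\ii\qquad\text{as }aN\to\infty .
\]
Put $\omega=\im M_{\rm on}$ and $\Delta=\re M_{\rm on}+M_{\rm off}$, so $0\le\Delta\le C/h$. For a large absolute constant $h_0$ and all $h\ge h_0$, we have $\omega\ge1$ and $\Delta\le1/25$.

\emph{Step 2: one round.} Fix $1\le j<m$ and a round of type $j\bmod2$. Let $W^{(l)},G^{(l)},u^{(l)},M^{(l)}$ refer to group $l\bmod2$. For $x$ supported on $\{j,j+1\}$, define the lift
\[
\iota(x)=\big((W_0^{(l)}z_l(x))_l,\ x\big)=(0,x)+O(s_j\|x\|).
\]
Run the round from $\iota(x)$, but compute all gradients with each $z_l$ frozen at its initial value. Then $w_l$ takes the values $W_t^{(l)}z_l$ and returns to its initial value. The $t$-th use of summand $l$ changes $(x_l,x_{l+1})$ by
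\[
-\big(s_l\re(\bar u_t^{(l)}G_t^{(l)}z_l),\ s_{l+1}\im(\bar u_t^{(l)}G_t^{(l)}z_l)\big),
\]
where changes to $x_0$ and $x_{m+1}$ are ignored. Its total effect is $-(s_l\re(M^{(l)}z_l),\,s_{l+1}\im(M^{(l)}z_l))$.

Only $z_{j-1},z_j,z_{j+1}$ can be nonzero. The first is imaginary, the last is real, and $M_{\rm off}$ is real. So the net change is supported on $\{j,j+1\}$ and equals $-s_j^2Kx$, where
\[
K=\begin{pmatrix}\Delta&-2\omega\\2\omega&4\Delta\end{pmatrix}.
\]
During the frozen round, $x$ moves by $O(s_j^2\|x\|)$, and only in the coordinates $j-1,\dots,j+2$. Freezing $z$ therefore causes an error $O(s_j^3\|x\|)$ per step. By nonexpansiveness, the true round maps
\begin{align}\label{eq:round}
\iota(x)\ \longmapsto\ \iota\big(e^{-s_j^2K}x\big)+O(s_j^3\|x\|).
\end{align}

\emph{Step 3: passing the error to the next coordinate.} Along $\dot x=-Kx$, the polar angle decreases at rate at least $2\omega-\frac32\Delta\ge1$, while $-4\Delta\le\frac{d}{dt}\log\|x\|\le0$. So at some time $0<t_*\le\pi/2$ the flow carries $(1,0)$ to $(0,-\Lambda)$, where
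\[
3/4\le e^{-2\pi\Delta}\le\Lambda\le1 .
\]
Let $e_j$ be the unit vector of the coordinate $x_j$. Let $\Pi_j$ be the linear nonexpansive map given by $\lceil t_*/s_j^2\rceil$ rounds of type $j\bmod2$. Summing the errors in \eqref{eq:round} gives $\Pi_je_j=-\Lambda e_{j+1}+O(s_j)$. For $\Pi=\Pi_{m-1}\cdots\Pi_1$ it follows that
\[
\|\Pi e_1-(-\Lambda)^{m-1}e_m\|=O\Big(\sum_{j<m}s_j\Lambda^{j-1}\Big)=O(s\Lambda^{m-1}),
\]
because $2\Lambda\ge3/2$. Fix $s$, depending only on $n$ and $h$, so small that
\begin{align}\label{eq:Pi}
|\inner{e_m}{\Pi e_1}|\ge\Lambda^{m-1}/2\qquad\text{for all }m\ge2 .
\end{align}
The map $\Pi$ uses $\Theta(4^m)$ epochs. Put $\rho'=\log_2(1/\Lambda)\le C/h$. By \eqref{eq:total} and \eqref{eq:Pi},
\[
f(\Pi e_1)\ge c_{n,h}\Lambda^{2m}=c_{n,h}(4^m)^{-\rho'} .
\]
Choose the least $m\ge2$ for which $\Pi$ uses at least $B$ epochs. Then $4^m=O(B)$, and item 2 follows. \qed

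\subsection{Item 3}\label{app:combine}
Items 1 and 2 give the decay exponents $1-c_1\min\{h,1\}^2$ and $C_1/h$, with absolute constants $c_1\le1$ and $C_1$. Enlarge $h_0$ so that $h_0\ge\max\{1,2C_1\}$, and set $c_0=\min\{2\sqrt{c_1}/h_0,\,1/C_1\}$. Then
\[
1-c_1\min\{h,1\}^2\le1-\frac{(c_0h)^2}4\le\varrho(c_0h)\quad(h\le h_0),\qquad
\frac{C_1}h\le\frac2{2+c_0h}\le\varrho(c_0h)\quad(h\ge h_0).
\]
So item 3 follows from item 1 when $h\le h_0$, and from item 2 when $h\ge h_0$. \qed

\section{Proof of Corollary~\ref{cor:tuned}}
We have $1-\rho\le\delta^2/4\le h^2/\pi^2$. For $h=1/\sqrt{\log B}$ this gives $B^{1-\rho}\le C$, and Theorem~\ref{thm:main} yields the upper bound.

For the lower bound, use item 1 of Theorem~\ref{thm:lowrate}. If $h\le1$, then $B^{c_1h^2}/h\ge\sqrt{c_1\log B}$, because $e^y\ge\sqrt y$. If $1\le h\le n$ and $B\ge n^{2/c_1}$, then $B^{c_1}/h\ge B^{c_1/2}\ge c\sqrt{\log B}$. \qed

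\section{Proof of Theorem~\ref{thm:uperr}}
Let $d_t=\dist_{\Theta^*}(\theta_{nt})$. Apply \eqref{eq:e2} and \eqref{eq:star} to epoch $t$, with the record of the minimizer nearest to $\theta_{n(t-1)}$. Every iterate $\theta$ of that epoch satisfies
\begin{align}\label{eq:dist}
\frac{f(\theta)}{2(1+h)^2}\le\frac{d_{t-1}^2-d_t^2}{2h}+2\epsilon .
\end{align}
Summing over $t$ proves the bound on the time average.

Taking $\theta=\theta_{nt}$ and using Assumption~\ref{as:2} gives $\big(1+\frac h{2\kappa(1+h)^2}\big)d_t^2\le d_{t-1}^2+4h\epsilon$. Hence
\begin{align}\label{eq:limd}
\limsup_t d_t^2\le8(1+h)^2\kappa\epsilon .
\end{align}
Apply Theorem~\ref{thm:main} to each window of $B=\lceil(1+1/h)\kappa\rceil$ consecutive epochs. By \eqref{eq:limd} and $1/\rho\le1+\delta/2\le1+h$, we obtain $\calE\le C(1+h)^3\epsilon B^{1-\rho}$. Finally $1-\rho\le\delta/2\le h$, so
\[
B^{1-\rho}\le2(1+1/h)^h\kappa^{1-\rho}\le2e\,\kappa^{1-\rho}.
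\]
This proves the first bound. \qed

\section{Proof of Theorem~\ref{thm:lowerr}}
\begin{lemma}[Recurrence]\label{lem:rec}
Suppose that all losses are smooth and strongly convex. Let $\mathcal P$ and $\mathcal S$ be finite sequences of permutations, with $\mathcal P$ nonempty. Let $X$ be the fixed point of the epochs $\mathcal P$, and let $\hat X$ be its image under the epochs $\mathcal S$. Then from every initial point, random reshuffle has $\calE\ge f(\hat X)-f^*$ almost surely. The same holds for random sampling, with sequences of indices in place of permutations.
\end{lemma}

\begin{proof}
The $n$ possible steps are contractions with a common ratio $\vartheta<1$. So all trajectories from a given point stay within some distance $R$ of $X$. Almost surely, for every $k$, the string consisting of $k$ copies of $\mathcal P$ followed by $\mathcal S$ occurs infinitely often. Each occurrence ends within $R\vartheta^k$ of $\hat X$. Hence $\hat X$ is a limit point of the trajectory.
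\end{proof}

\emph{The case $h<h_0$.} As in Appendix~\ref{app:ladder}, we may assume $h\le1$. Dividing the losses by $h$ preserves $\calE/\epsilon$ and multiplies $\kappa$ by $h$.

Use the construction there with choice (b). The losses are strongly convex with parameter $1/(16T_0+1)$, and $f^*\le\ell(0)\le\varphi(0)\le5$. The total loss is invariant under $w\mapsto\zeta w$, so its unique minimizer has $w=0$. All sample losses equal $f^*$ at that point and are nonnegative. Therefore $\epsilon\le5$.

Since $v_0=0$, Step 3 gives $\nabla\ell(X^\circ)=(g_0,0,0)$. As $w_0-\eta g_0=\zeta w_0$, the point $X^\circ$ is fixed by the epoch with order $0,1,\dots,n-1$. Lemma~\ref{lem:rec} and \eqref{eq:final} now give $\calE\ge(T_0/T)^\beta-5$ almost surely. Choose the largest $m$ with $16T_0+1\le\kappa$. For large $\kappa$ we obtain $\calE\ge c_{n,h}\kappa^\beta$.

\emph{The case $h\ge h_0$.} We modify Appendix~\ref{app:cascade} and keep its conventions. Replace $z_0$ by $1+\ii s_1x_1$. Put $\mu=s_1^2$, and take the losses
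\[
\tfrac14\Big((1-a\mu)\,\psi(X)+\tfrac\mu2\|X\|^2\Big),\qquad X=(w,x).
\]
They are $1$-smooth and $(\mu/4)$-strongly convex, and a step is $X\mapsto(1-a\mu)(X-a\nabla\psi(X))$. Identity \eqref{eq:total} still holds. So the minimizer of $f$ is the origin, $\epsilon\le1/8$, and $f(X)-f^*\ge c_{n,h}x_m^2$.

Let $\mathcal P_+$ be the round of type 0. Let $\mathcal P_-$ be its mirror image, obtained by replacing each index $k$ by $-k$. Mirroring conjugates $u$, $W$ and $M$, so it changes $\omega$ to $-\omega$ and preserves $\Delta$.

Take $x$ with $x_1=\xi/s_1$ and all other coordinates zero, where $\xi=O(1)$. Then $z_0=1+\ii\xi$, $z_1=\xi$, and the other $z_l$ vanish. Run the frozen version of $\mathcal P_\pm$ from its lift $\iota(x)$ as in Step 2, adding $-as_1\xi$ to $x_1$ in each of the $2n$ steps to account for the factor $1-a\mu$. During this round $w=O(1)$, and $x$ moves by $O(s_1)$, only in its first two coordinates. So each step differs from a true step by $O(s_1^2)=O(\mu)$. All coordinates return to their initial values except $x_1$, which changes by
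\[
-s_1\big(\pm\omega+(\Delta+2na)\xi\big).
\]
This vanishes at $\xi_\pm=\mp\omega/(\Delta+2na)$. The true round thus moves the corresponding lift by $O(\mu)$. It is a contraction with ratio at most $1-a\mu$, so its fixed point is
\[
X_\pm=(\xi_\pm/s_1)\,e_1+O(1).
\]

Apply the epochs that define $\Pi$ to both points, and call the results $\hat X_\pm$. These epochs contain $S=O(1/\mu)$ steps, and
\[
\hat X_+-\hat X_-=(1-a\mu)^S\,\Pi(X_+-X_-).
\]
The scalar factor is at least $c_{n,h}$. By \eqref{eq:Pi}, the coordinate $x_m$ of this difference has absolute value at least $c_{n,h}(2\Lambda)^m-O(1)$. Since $2\Lambda\ge3/2$, for large $m$ one of $\hat X_\pm$ has excess loss at least
\[
c_{n,h}(2\Lambda)^{2m}=c_{n,h}(4^m)^{1-\rho'} .
\]
Choose the largest $m$ with $4/\mu=4^m/s^2\le\kappa$. Lemma~\ref{lem:rec} gives $\calE\ge c_{n,h}\kappa^{1-\rho'}$ almost surely.

In both cases $\epsilon\le5$, and $\epsilon>0$ by Theorem~\ref{thm:uperr} because $\calE>0$. The comparison of exponents in Appendix~\ref{app:combine} completes the proof. \qed

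\section{Proof of Proposition~\ref{prop:inc}}
A map is \emph{averaged} if it equals $(1-\lambda)I+\lambda R$ with $R$ nonexpansive and $0<\lambda<1$. Each SGD step is averaged. Compositions of averaged maps are averaged, so the map $\mathcal T$ of one epoch is averaged. For such a map, Baillon, Bruck and Reich \cite{BBR} proved that
\[
\lim_t\|\mathcal T^{t+1}x-\mathcal T^tx\|=\lim_t\|\mathcal T^tx\|/t\qquad\text{for every }x .
\]
By \eqref{eq:e2} and \eqref{eq:star} with a fixed minimizer $\theta^*$, we have $\|\theta_{nt}-\theta^*\|^2\le\|\theta_0-\theta^*\|^2+4h\epsilon t$. So both limits are zero, and $d_{t-1}-d_t\to0$. The sequence $d_t$ is bounded by \eqref{eq:limd}, so $d_{t-1}^2-d_t^2\to0$. The claim now follows from \eqref{eq:dist}. \qed

\section{Proof of Proposition~\ref{prop:iid}}
The upper bound uses the one-step recursion of \cite{MZ}. Strong convexity and $\|\nabla\ell_i\|^2\le2(\ell_i-\ell_i^*)$ give
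\[
\|\theta_{k+1}-\theta^*\|^2\le(1-\eta/\kappa)\|\theta_k-\theta^*\|^2+2\eta\epsilon .
\]
So $\limsup_k\|\theta_k-\theta^*\|^2\le2\kappa\epsilon$, and smoothness gives $\calE\le\kappa\epsilon$.

For the lower bound take $\ell_1(\theta)=(\theta-1)^2/(2\kappa)$ and $\ell_i(\theta)=\theta^2/2$ for $i\ge2$. Then $0<\epsilon\le nf^*\le nf(0)=1/(2\kappa)$. The step with sample 1 fixes the point $1$. By Lemma~\ref{lem:rec}, almost surely
\[
\calE\ge f(1)-f^*\ge\frac{n-2}{2n}\ge\frac16\ge\frac{\kappa\epsilon}3 .
\]
This completes the proof. \qed

\end{document}
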